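# Existence of Nash Equilibria in Linear-Quadratic Games with Slotted, Closed-Loop Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-player stochastic linear-quadratic game of Aggarwal, Başar and Maity, in which each player pays to send the state from its scheduler to its remote controller. We let the schedulers use state feedback. Silence then informs a player's own controller, and the public transmission times inform the opponent. Transmissions take place on a fixed time grid. Payoffs are long-run averages, with a terminal correction that vanishes under stable play.

We prove that an exact Nash equilibrium with a mean-square bounded state exists for all communication prices, among all causal randomized policies with inputs of linear growth. We assume that the game Riccati equation has a stabilizing positive semidefinite solution, that noise enters wherever the controls do, and that the maximizer's problem is uniformly concave over one grid interval. The plant may be unstable, and the game need not be zero-sum.

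For small prices, under controllability and observability conditions, we give an explicit near-equilibrium: a threshold rule around a secret random center. It yields the first two terms of the zero-sum value. In this zero-sum regime, no equilibrium uses a Bernoulli, periodic or self-triggered scheduler. Under an explicit condition on the prices, no equilibrium gives the minimizer a deterministic controller.

## I. Introduction

In pursuit, perimeter defense and network security, each contestant is often a team whose sensing and actuation are in different places. The team must decide when a measurement is worth sending and what to do in between. It makes both decisions while an opponent steers the same system and watches it transmit.

Aggarwal, Başar and Maity [1] model this as a linear-quadratic (LQ) differential game between two scheduler-controller pairs. The packets are private and their times are public. They describe the joint design of equilibrium schedulers and controllers as largely open, and they study schedulers that toss independent coins on a time grid. They close with two questions: what happens when controllers learn from the absence of a packet, and what happens when schedulers use feedback?

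Feedback changes the game in three ways. Beliefs are no longer Gaussian, because both silence and the opponent's timing depend on the state. A player can steer the state so as to trigger the opponent's transmissions. Finally, each player's transmission count now depends on the other's policy, so the reduction to a zero-sum game used in [1] is no longer available.

This paper shows that the game on the time grid nevertheless has an exact equilibrium, and describes near-equilibrium play when communication is cheap.

### A. Related Work

*1) Networked control systems:* For a single scheduler-controller pair, threshold rules and the information in silence are studied in [2]–[4], among many others. Randomized triggers appear in [5], and information leakage through transmission times in [6]. In these problems no opponent applies a control input to the plant.

*2) Networked games:* Games with fixed, common sampling times are treated in [7]. Costly measurements that reach both players are considered in [8], [9], and private asynchronous ones in [10]. The work [11] computes a best response for one sensing-limited player and leaves equilibrium open. Recent work on LQ games with private noisy observations gives algorithms for controllers of limited order [12] and a fixed-point characterization [13]. The observations there are not triggered by the state.

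*3) Games among teams:* For finite models, [14] treats a team that pays to communicate against a less informed adversary. The role of randomness shared within a team is discussed in [15], [16]. The closest existence theorem is that of Hogeboom-Burr and Yüksel [17]. It concerns zero-sum games with finitely many decisions, under absolute-continuity conditions on the measurements. Here both schedulers observe the same path, the payoff is unbounded in both directions, the horizon is infinite, and the game is not zero-sum.

We know of no earlier existence theorem for the game of [1] with closed-loop schedulers. The contributions are as follows.

1. **Existence of a joint equilibrium.** Under Assumptions 1–3, the slotted game has an exact Nash equilibrium with a mean-square bounded state (Theorem 1). The equilibrium needs only private randomization by the controllers. The concavity assumption is necessary apart from a borderline case (Remark 2).
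2. **Equilibrium behavior at small prices.** Under additional controllability and observability conditions, threshold rules with secret centers form a near-equilibrium (Theorem 2). In the zero-sum case we expand the value, show that state feedback in the scheduler is necessary, and give a condition under which controller randomization is necessary.

The proofs draw on change of measure for teams [18], realization plans [19], coding through small changes of an input [20], and statistical monitoring in repeated games [21]. Locating a Nash equilibrium on a one-parameter family of zero-sum games is an idea familiar from rank-one bimatrix games [22]. No result of [1] is used.

**Organization:** Section II states the game, and Section III rewrites it slot by slot. Section IV constructs the equilibrium. Section V treats small prices, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendices.

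**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for $L^2$ and operator norms, and $\|a\|_H^2=\langle a,Ha\rangle$. Also, $s_+=\max(s,0)$, and $\mathbf 1_{\mathcal A}$ is the indicator of $\mathcal A$. Constants denoted by $C$ may change from line to line.

## II. Problem Formulation

### A. Dynamics and Communication

The state $x\in\mathbb R^n$ obeys
$$dx=(Ax+B_1u_1+B_2u_2)\,dt+G\,dW,\qquad x(0)\sim\mathcal N(0,\Sigma_0),\tag{1}$$
where $W$ is a standard Brownian motion independent of $x(0)$. The running payoff is
$$c(x,u_1,u_2)=\|x\|_Q^2+\|u_1\|_{R_1}^2-\|u_2\|_{R_2}^2,\qquad Q\succeq0,\ R_i\succ0 .$$
Player $\mathrm P_1$ minimizes and $\mathrm P_2$ maximizes.

**Assumption 1.** The equation
$$A^\top P+PA+Q+P(B_2R_2^{-1}B_2^\top-B_1R_1^{-1}B_1^\top)P=0\tag{2}$$
has a solution $P\succeq0$ for which $\tilde A=A+B_1K_1+B_2K_2$ is Hurwitz, where $K_i=(-1)^iR_i^{-1}B_i^\top P$.

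**Assumption 2.** There are matrices $\hat B_i$ with $B_i=G\hat B_i$, $i=1,2$.

Assumption 2 holds whenever $GG^\top\succ0$.

As in [1, Sec. V], transmissions occur at multiples of a fixed $h>0$. *Slot* $k$ is the interval $[kh,(k+1)h)$, and $x_k=x(kh)$. At time $kh$ the schedulers simultaneously choose bits $\gamma_k=(\gamma_{1,k},\gamma_{2,k})$. If $\gamma_{i,k}=1$, controller $i$ receives $x_k$. Each controller then chooses its input for the slot, which is a function $u_{i,k}\in\mathcal U_i=L^2([0,h];\mathbb R^{m_i})$.

### B. Information Structures

The schedulers and controllers know, respectively,
$$\begin{aligned}
I_{S_i}(k)&=\{x(t),\ t\le kh;\ \ u_{i,l},\ \gamma_l,\ l<k\},\\
I_{C_i}(k)&=\{\gamma_{i,l}x_l,\ \gamma_l,\ l\le k;\ \ u_{i,l},\ l<k\}.
\end{aligned}$$

A policy $\mu_i$ consists of a private random seed $\omega_i$ and Borel maps
$$(\omega_i,I_{S_i}(k))\mapsto\gamma_{i,k},\qquad(\omega_i,I_{C_i}(k))\mapsto u_{i,k}.$$
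The two seeds, $W$ and $x(0)$ are independent.

To make all expectations finite, we require linear growth. Along every play, $\|u_{i,k}\|\le\zeta_k+c_k\max_{l\le k}|x_l|$, for some constants $c_k$ and square-integrable variables $\zeta_k(\omega_i)$. There is no other restriction on policies.

### C. Objectives and Nash Equilibrium

Let $\lambda_{11},\lambda_{22}>0$ and $\lambda_{12},\lambda_{21}\in\mathbb R$, and put $\bar\lambda=\sum_{i,j}|\lambda_{ij}|$. The objectives are
$$\begin{aligned}
J_1&=\limsup_{m\to\infty}\frac1{mh}\mathbb E\Big[\int_0^{mh}c\,dt+\|x_m\|_P^2+\sum_{k<m}(\lambda_{11}\gamma_{1,k}+\lambda_{12}\gamma_{2,k})\Big],\\
J_2&=\limsup_{m\to\infty}\frac1{mh}\mathbb E\Big[\int_0^{mh}c\,dt+\|x_m\|_P^2-\sum_{k<m}(\lambda_{21}\gamma_{1,k}+\lambda_{22}\gamma_{2,k})\Big].
\end{aligned}\tag{3}$$

A pair of policies is a Nash equilibrium if $\mathrm P_1$ cannot lower $J_1$, and $\mathrm P_2$ cannot raise $J_2$, by changing its own scheduler and controller together. The game is *zero-sum* if $\lambda_{21}=-\lambda_{11}$ and $\lambda_{12}=-\lambda_{22}$.

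**Remark 1.** The term $\|x_m\|_P^2$ makes (3) equal to the completed-square objective analyzed in [1]. It has no effect when $\mathbb E|x_m|^2=o(m)$. Some such convention is customary, since even with perfect information a destabilizing minimizer may exploit the maximizer's Riccati feedback [23]. If the term is deleted, the equilibrium below still withstands every deviation of $\mathrm P_2$, and every deviation of $\mathrm P_1$ with $\mathbb E|x_m|^2=o(m)$.

## III. Background and Preliminaries

Define $\mathcal K_i:\mathbb R^n\to\mathcal U_i$ by $(\mathcal K_ix)(s)=K_ie^{\tilde As}x$. The *offset* of player $i$ in slot $k$ is
$$a_{i,k}=u_{i,k}-\mathcal K_ix_k .$$
Given $a_i\in\mathcal U_i$, let $\dot y=Ay+B_1a_1+B_2a_2$ with $y(0)=0$, and set
$$\begin{aligned}
q(a_1,a_2)&=\int_0^hc(y,a_1,a_2)\,ds+\|y(h)\|_P^2\\
&=:\|a_1\|_{H_1}^2+2\langle a_1,H_{12}a_2\rangle-\|a_2\|_{H_2}^2 .
\end{aligned}$$
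The three operators are bounded, and $H_1$ is uniformly positive.

In slot $k$ the state is the sum of $e^{\tilde As}x_k$, the response $y$ to the offsets, and an independent zero-mean noise response. Along noise-free trajectories, (2) gives
$$\tfrac{d}{ds}\|x\|_P^2+c=\|u_1-K_1x\|_{R_1}^2-\|u_2-K_2x\|_{R_2}^2 .$$
The right side is the same for $(e^{\tilde As}x_k+y,u_{1,k},u_{2,k})$ and for $(y,a_{1,k},a_{2,k})$. Hence the conditional mean of
$$\int_{kh}^{(k+1)h}c\,dt+\|x_{k+1}\|_P^2-\|x_k\|_P^2$$
is $q(a_{1,k},a_{2,k})$ plus a constant due to the noise.

It follows that $J_i=J_h+\bar J_i/h$, where $J_h$ does not depend on the policies and
$$\begin{aligned}
\bar J_i&=\limsup_{m\to\infty}\frac1m\sum_{k<m}\mathbb E\,g_{i,k},\\
g_{1,k}&=q(a_{1,k},a_{2,k})+\lambda_{11}\gamma_{1,k}+\lambda_{12}\gamma_{2,k},\\
g_{2,k}&=q(a_{1,k},a_{2,k})-\lambda_{21}\gamma_{1,k}-\lambda_{22}\gamma_{2,k}.
\end{aligned}\tag{4}$$
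We work with $\bar J_i$ from now on. The sampled state satisfies
$$x_{k+1}=Fx_k+\mathcal B_1a_{1,k}+\mathcal B_2a_{2,k}+w_k .\tag{5}$$
Here $F=e^{\tilde Ah}$, the operators $\mathcal B_i$ are bounded, and the $w_k$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=\int_0^he^{As}GG^\top e^{A^\top s}ds$.

**Assumption 3.** The operator $H_2$ is uniformly positive.

This is the sampled-data concavity condition of [7] for a single slot. By the Cauchy–Schwarz inequality it holds if
$$h\|B_2\|^2e^{2\|A\|h}\big(h\|Q\|+\|P\|\big)<\lambda_{\min}(R_2),\tag{6}$$
and so it holds for all small $h$. By Young's inequality, it yields $\alpha,\beta>0$ with
$$\alpha\|a_1\|^2-\beta\|a_2\|^2\le q(a_1,a_2)\le\beta\|a_1\|^2-\alpha\|a_2\|^2 .\tag{7}$$
A player is *safe* in a slot if it transmits and uses offset zero.

**Remark 2.** Suppose $q(0,a)>0$ for some $a$. Let $\mathrm P_2$ always transmit and use offsets $\pm sa$ with independent fair signs. Then $\mathbb E\,q\ge s^2q(0,a)$ in every slot, against every policy. Since $s$ is arbitrary, no equilibrium has a finite $J_2$. Assumption 3 is therefore necessary, except possibly when $H_2$ is positive semidefinite but not uniformly positive.

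## IV. Equilibrium Scheduler-Controller Policy

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every choice of the prices $\lambda_{ij}$, there are policies $\mu_1^*,\mu_2^*$ and real numbers $v_1,v_2$ with the following properties.*

1. *For all policies $\mu_1,\mu_2$,*
$$\bar J_1(\mu_1,\mu_2^*)\ge v_1=\bar J_1(\mu_1^*,\mu_2^*),\qquad \bar J_2(\mu_1^*,\mu_2)\le v_2=\bar J_2(\mu_1^*,\mu_2^*).$$
*Thus $(\mu_1^*,\mu_2^*)$ is a Nash equilibrium.*
2. *At this equilibrium the averages in (4) converge, and*
$$\sup_k\mathbb E\big[|x_k|^2+\|u_{1,k}\|^2+\|u_{2,k}\|^2\big]<\infty .$$
3. *Only the controllers use the seeds. Each bit $\gamma_{i,k}$ is a deterministic function of $I_{S_i}(k)$.*

*Proof.* See Appendix II. ∎

The rest of this section describes the construction.

### A. The Block Game

For $\theta\in[0,1]$, put $g_k^\theta=(1-\theta)g_{1,k}+\theta g_{2,k}$. The *block game* of length $N$ starts from $x_0=0$, with $\gamma_0=(0,0)$ fixed. It is zero-sum, with payoff
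$$Z_\theta(s_1,s_2)=\mathbb E\sum_{k<N}g_k^\theta .$$
A *pure policy* $s_i$ is any collection of Borel decision maps that uses no seed. It is *tame* if its own offsets are bounded by one constant along all plays. By (7), $Z_\theta$ is well defined, though possibly infinite, when either policy is tame.

A *coded mixture* is a probability distribution on finitely many tame pure policies whose first inputs $u_{i,0}$ are distinct.

**Proposition 1.** *Under Assumptions 1–3, for all $N$ and $\theta$ there is a number $V_N(\theta)\in[-N\bar\lambda,N\bar\lambda]$ with the following property. For each $\varepsilon>0$ there are coded mixtures $\pi_1,\pi_2$ such that, for all pure $s_1,s_2$,*
$$Z_\theta(\pi_1,s_2)\le V_N(\theta)+\varepsilon,\qquad Z_\theta(s_1,\pi_2)\ge V_N(\theta)-\varepsilon .$$

*Proof.* See Appendix I. ∎

We call such mixtures *$\varepsilon$-optimal for $\theta$*. The main step of the proof writes the payoff of a truncated game as a Hilbert-space inner product of two vectors, one for each team. No topology on the policies is then needed, and no belief has to be computed.

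### B. Executing a Block

Player $i$ *executes* a coded mixture from slot $T$ as follows.

1. The scheduler transmits $x_T$.
2. The controller privately draws a component of the mixture.
3. The team applies that component to the shifted state $\tilde x(t)=x(Th+t)-e^{\tilde At}x_T$. In slot $T+k$ the controller adds $\mathcal K_iF^kx_T$ to the prescribed input.

The scheduler sees its controller's first input, so it identifies the component before it has a decision to make.

**Lemma 1.** *Suppose player $i$ executes $\pi_i$ from slot $T$. Condition on the history up to time $Th$ and on the opponent's seed. Then the offsets in the block, and the bits after slot $T$, are distributed as in the block game with $\pi_i$ against some pure policy. The conditional mean of the block sum of $g_k^\theta$ is within $\bar\lambda$ of the corresponding $Z_\theta$.*

*Proof.* The process $\tilde x$ starts at zero and obeys (1) with inputs $u_{j,T+k}-\mathcal K_jF^kx_T$, $j=1,2$. This shift leaves both offsets unchanged. With the past and its seed fixed, the opponent's scheduler is a function of the path of $\tilde x$ and the bits. Its controller is a function of its own samples of $\tilde x$ and the bits. It therefore follows a pure block policy, which does not depend on the new draw. The only payoff term that differs is the price of $\gamma_T$. ∎

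### C. The Equilibrium Policy

Write $S^\theta$ for the sum of $g_k^\theta$ over an executed block. Thus $S^0$ is the cost of $\mathrm P_1$ and $S^1$ is the payoff of $\mathrm P_2$. Their difference depends only on the public bits.

**Proposition 2.** *Under Assumptions 1–3, there are $\theta^*\in[0,1]$, numbers $v_1,v_2$ and a constant $C_1$ as follows. Put $v^*=(1-\theta^*)v_1+\theta^*v_2$. For each $\eta>0$ there are a length $N$ and coded mixtures $\pi_1,\pi_2,\hat\pi_1,\hat\pi_2$ such that, conditionally on the history at the start of the block:*

- *(a) If $\mathrm P_1$ executes $\pi_1$, then $\mathbb ES^{\theta^*}\le N(v^*+\eta)$. If $\mathrm P_2$ executes $\pi_2$, then $\mathbb ES^{\theta^*}\ge N(v^*-\eta)$.*
- *(b) If $\mathrm P_1$ executes $\hat\pi_1$, then $\mathbb ES^1\le N(v_2+\eta)$. If $\mathrm P_2$ executes $\hat\pi_2$, then $\mathbb ES^0\ge N(v_1-\eta)$.*
- *(c) If the players execute $\pi_1$ and $\pi_2$, then $|\mathbb ES^0-Nv_1|\le N\eta$ and $|\mathbb ES^1-Nv_2|\le N\eta$. Moreover, $\mathbb E\|a_{i,k}\|^2\le C_1$ for both players in every slot.*

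*Statements (a) and (b) hold whatever the opponent does.*

*Proof.* See Appendix II. ∎

For each *level* $j\ge1$, apply Proposition 2 with $\eta=1/j$. Choose an increasing sequence $\Theta_j\ge j$ that bounds the block length and the squared offsets of the four mixtures of level $j$.

Divide time into consecutive blocks. Block $b$ starts at slot $T_b$ and uses the largest level with $\Theta_j\le T_b^{1/4}$, or level 1 if there is none. Denote its length and accuracy by $N_b$ and $\eta_b$. Recursively, call block $b$ *regular* if
$$X_b:=\sum_{b'<b,\ b'\text{ regular}}\Big[S^1_{b'}-S^0_{b'}-N_{b'}(v_2-v_1+2\eta_{b'})\Big]\le T_b^{3/4},\tag{8}$$
and *defensive* otherwise. All four decision makers can evaluate (8).

**The policy $\mu_i^*$ executes $\pi_i$ in regular blocks and $\hat\pi_i$ in defensive blocks.**

In regular blocks the players are near a saddle point for the intermediate prices given by $\theta^*$. Up to the accuracy $\eta_b$, either player can gain there only by increasing the public quantity $S^1-S^0$. One test therefore deters both, and it need not identify the deviator.

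**Remark 3.** In the zero-sum case every block is regular. The game then has the value $v=v_1=v_2$, and (14) below gives $|v-V_N/N|\le\bar\lambda/N$.

## V. Equilibrium at Small Prices

Let $\lambda_{ij}=\delta\ell_{ij}$, where $h$ and the $\ell_{ij}$ are fixed and $\delta\downarrow0$. Suppose that $(A,G)$ is controllable and that both pairs $(\tilde A,K_i)$ are observable. Then $\Sigma\succ0$ and $\Pi_i:=\mathcal K_i^*H_i\mathcal K_i\succ0$. With $\mathsf v_n$ the volume of the unit ball, define
$$\kappa(\Pi)=\frac{2\mathsf v_n}{(n+2)\sqrt{(2\pi)^n\det\Sigma\,\det\Pi}},\qquad \Delta_i=\kappa(\Pi_i)\,\lambda_{ii}^{1+n/2}.$$

The *secret-center policy* uses a seed shared within the team. The seed consists of independent vectors $\xi_{i,k}$ with density proportional to $\exp(-|\xi|/\delta^{1/4})$. The player transmits at $k=0$ and sets $\hat x_{i,0}=x_0$. For $k\ge1$ it forms the center $z_{i,k}=F\hat x_{i,k-1}+\xi_{i,k}$ and sets
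$$(\gamma_{i,k},\hat x_{i,k})=\begin{cases}(0,\ z_{i,k}),&\|x_k-z_{i,k}\|^2_{\Pi_i}<\lambda_{ii},\\ (1,\ x_k),&\text{otherwise.}\end{cases}\tag{9}$$
Its input is always $u_{i,k}=\mathcal K_i\hat x_{i,k}$.

**Theorem 2.** *Suppose Assumptions 1–3 and the above controllability and observability conditions hold.*

1. *If both players use secret-center policies, neither can improve its objective by more than $O(\delta^{n/2+5/4})$.*

*If the game is also zero-sum, the following hold for all sufficiently small $\delta$.*

2. *The value is*
$$v=\lambda_{11}-\lambda_{22}-\Delta_1+\Delta_2+O(\delta^{n/2+5/4}).\tag{10}$$
3. *No equilibrium has a scheduler whose bit in every slot $k\ge1$ ignores the state after time $(k-1)h$. This excludes Bernoulli, periodic and self-triggered schedulers, whatever the controllers are.*
4. *Let $\Pi_1^+=\mathcal K_1^*(H_1+H_{12}H_2^{-1}H_{12}^*)\mathcal K_1$, and suppose*
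$$\kappa(\Pi_2)\,\ell_{22}^{1+n/2}<\big(\kappa(\Pi_1)-\kappa(\Pi_1^+)\big)\,\ell_{11}^{1+n/2}.\tag{11}$$
*Then in no equilibrium is the controller of $\mathrm P_1$ a deterministic function of $I_{C_1}$, even if its scheduler randomizes.*

*Proof.* See Appendix III. ∎

The error in (10) is smaller than $\Delta_i$ by a factor of order $\delta^{1/4}$. Condition (11) holds for small $\ell_{22}/\ell_{11}$ whenever $H_{12}^*\mathcal K_1\ne0$.

The random center acts like a subtractive dither. Silence tells the team's own controller the state to within $O(\delta^{1/2})$. The center is spread over the much larger scale $\delta^{1/4}$, so even an opponent who knows the state learns little about the direction of the team's error.

## VI. Examples

We check the assumptions on the two systems of [1], with $h=0.01$. The additional Riccati hypothesis of [1, Thm. 2] asks for $X\succeq0$ with
$$A^\top X+XA+Q+XB_2R_2^{-1}B_2^\top X=0 .$$
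When $(A,Q^{1/2})$ is observable, this forces $A$ to be Hurwitz. Neither system has a Hurwitz $A$.

**Example 1.** Let $A=1.5$, $B_1=1$, $B_2=0.5$, $Q=4$, $R_1=1$, $R_2=0.5$ and $G=4$. Then $P\approx7.123$ and $\tilde A\approx-2.06$. The left side of (6) is below $0.02$, so Theorem 1 gives an equilibrium for all prices.

Theorem 2 also applies. The responses $y$ to the inputs $\mathcal K_11$ and $\mathcal K_21$ have strictly opposite signs on $(0,h]$. Hence $\langle\mathcal K_11,H_{12}\mathcal K_21\rangle<0$, and (11) holds when $\ell_{22}/\ell_{11}$ is small.

**Example 2 (Pursuit-evasion).** Let $A=0$, $B_1=-B_2=Q=I_2$, $R_1=0.25I_2$ and $R_2=0.5I_2$, and suppose $GG^\top\succ0$. Then $P=I_2/\sqrt2$ and $\tilde A=-\sqrt2I_2$. The left side of (6) is below $0.01$, and both $K_i$ are invertible. Both theorems apply.

## VII. Conclusions & Discussion

Under Assumptions 1–3, the slotted co-design game has a stable Nash equilibrium when the schedulers use feedback and the controllers learn from silence and from the opponent's timing. This answers the existence part of both closing questions of [1] on the time grid. In the zero-sum regime of Theorem 2, every equilibrium needs closed-loop scheduling.

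Several questions remain open. At general prices the block mixtures come from a minimax argument and are not explicit. The nonzero-sum equilibrium relies on defensive blocks, and we do not claim that it is sequentially rational. The change of measure needs Assumption 2. It also needs finitely many transmission patterns per block, so transmissions at arbitrary real times are not covered.

## References

[1] S. Aggarwal, T. Başar, and D. Maity, "Communication and control co-design in non-cooperative games," arXiv:2503.00313, 2025.

[2] O. C. Imer and T. Başar, "Optimal estimation with limited measurements," *Int. J. Syst. Control Commun.*, vol. 2, 2010.

[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[4] T. Soleymani, J. S. Baras, and S. Hirche, "Value of information in feedback control: Quantification," *IEEE Trans. Autom. Control*, vol. 67, 2022.

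[5] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[6] F. Mason *et al.*, "Secure goal-oriented communication: Defending against eavesdropping timing attacks," arXiv:2507.14212, 2025.

[7] T. Başar, "Optimum $H^\infty$ designs under sampled state measurements," *Syst. Control Lett.*, vol. 16, 1991.

[8] D. Maity and J. S. Baras, "Optimal strategies for stochastic linear quadratic differential games with costly information," in *Proc. IEEE CDC*, 2016.

[9] D. Maity, A. Anastasopoulos, and J. S. Baras, "Linear quadratic games with costly measurements," arXiv:1709.06910, 2017.

[10] D. Maity and J. S. Baras, "Linear quadratic stochastic differential games under asymmetric value of information," *IFAC-PapersOnLine*, vol. 50, 2017.

[11] S. Aggarwal, T. Başar, and D. Maity, "Best response strategies for asymmetric sensing in linear-quadratic differential games," arXiv:2406.05632, 2024.

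[12] Y. Guan, I. Shames, and T. Summers, "Forward-backward dynamic programming for LQG dynamic games with partial and asymmetric information," arXiv:2603.18304, 2026.

[13] S. Babichenko, "Forecasting and manipulating the forecasts of others," arXiv:2603.12140, 2026.

[14] D. Kartik, S. Sudhakara, R. Jain, and A. Nayyar, "Optimal communication and control strategies for a multi-agent system in the presence of an adversary," arXiv:2209.03888, 2022.

[15] V. Anantharam and V. Borkar, "Common randomness and distributed control: A counterexample," *Syst. Control Lett.*, vol. 56, 2007.

[16] D. Tang, H. Tavafoghi, V. Subramanian, A. Nayyar, and D. Teneketzis, "Dynamic games among teams with delayed intra-team information sharing," arXiv:2102.11920, 2021.

[17] I. Hogeboom-Burr and S. Yüksel, "Zero-sum games involving teams against teams: Existence of equilibria, and comparison and regularity in information," arXiv:2206.12048, 2022.

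[18] H. S. Witsenhausen, "Equivalent stochastic control problems," *Math. Control Signals Syst.*, vol. 1, 1988.

[19] B. von Stengel, "Efficient computation of behavior strategies," *Games Econ. Behav.*, vol. 14, 1996.

[20] N. R. Sandell and M. Athans, "Solution of some nonclassical LQG stochastic decision problems," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[21] R. Radner, "Monitoring cooperative agreements in a repeated principal-agent relationship," *Econometrica*, vol. 49, 1981.

[22] B. Adsul, J. Garg, R. Mehta, M. Sohoni, and B. von Stengel, "Fast algorithms for rank-1 bimatrix games," *Oper. Res.*, vol. 69, 2021.

[23] E. F. Mageirou, "Values and strategies for infinite time linear quadratic games," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[24] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

## Appendix I: Proof of Proposition 1

Fix $N$ and $\theta$, and drop $\theta$ from the notation. Put $C_0=N\bar\lambda$ and $\bar K=\max(1,\|\mathcal K_1\|,\|\mathcal K_2\|)$. In this appendix $C$ depends only on $N$ and the game data. The past inputs of a pure policy are functions of its other data, so we omit them from its arguments.

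Define
$$\overline V=\inf_{\pi_1}\sup_{s_2}Z(\pi_1,s_2),\qquad \underline V=\sup_{\pi_2}\inf_{s_1}Z(s_1,\pi_2),$$
with $\pi_i$ ranging over coded mixtures. Safe play needs no packet in slot 0, since $x_0=0$. By (7) it gives $-C_0\le\underline V\le\overline V\le C_0$. We must prove $\overline V\le\underline V$.

Fix $r\ge1$, $M>2\bar Kr$ and $\varepsilon\in(0,1]$. Let $\rho$ be the first $k<N$ with $|x_k|>r$, or $N$ if there is none. For $k<\rho$ we have $\|u_{i,k}-a_{i,k}\|\le\bar Kr$. Define the stopped payoffs
$$\Psi^\pm=\sum_{k<\rho}g_k\pm C_0\mathbf 1_{\rho<N},\qquad Z^\pm=\mathbb E\Psi^\pm .$$

Let $\mathcal S_i^L$ be the set of pure policies with $\|u_{i,k}\|\le L$ identically. The *truncation* $s_i^L\in\mathcal S_i^L$ has the same scheduler as $s_i$. Its input is zero from the first slot in which $s_i$ prescribes a norm above $L$. Different plays are always compared on the same noise path and with the same draws.

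**Step 1: Minimax for bounded inputs.** Let $s_1\in\mathcal S_1^M$ and $s_2\in\mathcal S_2^{M'}$. Work under a reference measure $\mathbb P_0$ with $dx=Ax\,dt+G\,dW$ and $x(0)=0$.

A *record* $\mathsf r$ is one of the $4^{N-1}$ sequences of bits in the block. Given a path and a record, $s_i$ determines the inputs $u_i$. It also determines the indicator $\chi_i$ that player $i$'s bits in $\mathsf r$ are those its scheduler prescribes. For every path, exactly one record has $\chi_1\chi_2=1$.

For a fixed record, $b_i=\hat B_iu_i$ is adapted and uniformly bounded in $L^2[0,Nh]$. Put
$$\mathcal E_i=\exp\Big(\int_0^{Nh}b_i^\top dW-\tfrac12\|b_i\|^2\Big).$$
Then $\mathbb E_0\mathcal E_i^2\le\exp(\sup\|b_i\|^2)$. By Assumption 2 and Girsanov's theorem,
$$Z^\pm(s_1,s_2)=\sum_{\mathsf r}\mathbb E_0\big[\chi_1\chi_2\,\mathcal E_1\mathcal E_2\,e^{-\langle b_1,b_2\rangle}\,\Psi^\pm\big].$$

The two factors that couple the players are inner products. First, the vector $\mathrm e(b)=\bigoplus_{j\ge0}b^{\otimes j}/\sqrt{j!}$ satisfies
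$$\|\mathrm e(b)\|^2=e^{\|b\|^2},\qquad e^{-\langle b_1,b_2\rangle}=\langle\mathrm e(b_1),\mathrm e(-b_2)\rangle .$$
Second, let $\Lambda$ collect the price and exit terms of $\Psi^\pm$. Both $\Lambda$ and $\rho$ depend only on the path and the record. Then $\Psi^\pm=\langle\psi_1,\psi_2\rangle$ in $\mathbb R\oplus\mathcal U_1^N\oplus\mathbb R$, with the bounded vectors
$$\begin{aligned}
\psi_1&=\Big(\Lambda+\textstyle\sum_{k<\rho}\|a_{1,k}\|_{H_1}^2,\ \ (a_{1,k}\mathbf 1_{k<\rho})_k,\ \ 1\Big),\\
\psi_2&=\Big(1,\ \ (2H_{12}a_{2,k}\mathbf 1_{k<\rho})_k,\ \ -\textstyle\sum_{k<\rho}\|a_{2,k}\|_{H_2}^2\Big).
\end{aligned}$$
Consequently $Z^\pm(s_1,s_2)=\langle\Phi_1(s_1),\Phi_2(s_2)\rangle$, where
$$\Phi_1=\big(\chi_1\mathcal E_1\,\mathrm e(b_1)\otimes\psi_1\big)_{\mathsf r},\qquad \Phi_2=\big(\chi_2\mathcal E_2\,\mathrm e(-b_2)\otimes\psi_2\big)_{\mathsf r}.$$
These vectors lie in a Hilbert space of vector-valued $L^2(\mathbb P_0)$ functions, and their norms are bounded uniformly over the policies.

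The closed convex hulls of the two ranges are weakly compact. Sion's theorem [24] gives $\min\max=\max\min$ for a separately continuous bilinear function on compact convex sets. Finite convex combinations are norm dense in the hulls. Thus, with $\pi_i$ ranging over finite mixtures on the respective classes,
$$\inf_{\pi_1}\ \sup_{s_2\in\mathcal S_2^{M'}}Z^\pm(\pi_1,s_2)=\sup_{\pi_2}\ \inf_{s_1\in\mathcal S_1^{M}}Z^\pm(s_1,\pi_2).\tag{12}$$

Now vary the constant $u_{i,0}$ within its ball, keeping all other decision maps fixed. Then $\chi_i$ is unchanged, $\mathcal E_i$ varies continuously in $L^2$, and the remaining factors vary continuously in the supremum norm. So $\Phi_i$ is norm continuous in $u_{i,0}$. We may therefore restrict the mixtures in (12) to those with distinct first inputs.

**Step 2: Removing the opponent's bound.** Let $s_1\in\mathcal S_1^M$, and let $s_2$ be any pure policy. The stopped plays against $s_2$ and $s_2^{M'}$ agree unless $\|u_{2,k}\|>M'$ for some $k<\rho$. By (7), the payoff from the first such slot onward is

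- at most $4N\beta M^2+2C_0-\alpha(M'-\bar Kr)^2$ under $s_2$;
- at least $-N\beta\bar K^2r^2-C_0$ under $s_2^{M'}$.

Hence one sufficiently large $M'$ gives $Z^+(s_1,s_2)\le Z^+(s_1,s_2^{M'})$ for all such pairs.

Take a finite mixture on $\mathcal S_1^M$ with distinct first inputs, and make each component safe from slot $\rho$ on. The team can do this: the scheduler observes $\rho$, and the controller recognizes it by the first packet of norm above $r$. The result is a coded mixture. Its payoff $Z$ is at most the payoff $Z^+$ of the original mixture, because $g_k\le\bar\lambda$ for $k\ge\rho$.

So the left side of (12) for $Z^+$ is at least $\overline V$. Applying (12), and repeating the argument with the players exchanged, we obtain finite mixtures $\pi_1,\pi_2$ of bounded policies with
$$\begin{aligned}
Z^+(s_1,\pi_2)&\ge\overline V-\varepsilon&&\text{for all }s_1\in\mathcal S_1^M,\\
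Z^-(\pi_1,s_2)&\le\underline V+\varepsilon&&\text{for all }s_2\in\mathcal S_2^M.
\end{aligned}\tag{13}$$
Their inputs may exceed $M$, so we cannot yet play one against the other in (13).

**Step 3: An energy bound independent of $r$ and $M$.** Consider the play of $(\pi_1,\pi_2)$. Let $\tau_L$ be the first slot in which either input has norm above $L$, or $\infty$ if there is none. Put
$$\mathcal A_k=\{k<\rho,\ k\le\tau_M\},\qquad e_k=\mathbb E\big[(\|a_{1,k}\|^2+\|a_{2,k}\|^2)\mathbf 1_{\mathcal A_k}\big],\qquad\bar e_k=1+\sum_{l<k}e_l .$$
The events $\mathcal A_k$ decrease, so (5) gives $\mathbb E[|x_k|^2\mathbf 1_{\mathcal A_{k-1}}]\le C\bar e_k$ for $k\ge1$.

Let $\mathcal O_k=\{\tau_M<\min(k,\rho)\}$. On this event, some offset in slot $\tau_M$ has norm above $M/2$. Hence $M^2\mathbb P(\mathcal O_k)\le4\bar e_k$.

Let $\mathrm P_1$ deviate as follows. It follows $\pi_1^M$ before slot $k$. In slot $k$ it keeps its scheduling rule but applies the zero input. Afterwards it is safe, except that it applies zero whenever it has no current packet of norm at most $r$. This is a mixture on $\mathcal S_1^M$.

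On $\mathcal O_k$, the deviation's payoff $\Psi^+$ is at most $2C_0+4N\beta M^2$. Off $\mathcal O_k$, the deviation agrees with the original play before slot $\min(k,\rho)$. On $\mathcal A_k$ it also leaves $\gamma_k$, and hence $a_{2,k}$, unchanged. By (7), its payoff off $\mathcal O_k$ is at most
$$2C_0+\beta\sum_{l<k}\|a_{1,l}\|^2\mathbf 1_{\mathcal A_l}+\big(\beta\bar K^2|x_k|^2-\alpha\|a_{2,k}\|^2\big)\mathbf 1_{\mathcal A_k}.$$
By (13), its expected payoff is at least $-C_0-1$. Therefore $\mathbb E[\|a_{2,k}\|^2\mathbf 1_{\mathcal A_k}]\le C\bar e_k$.

The symmetric deviation bounds $a_{1,k}$ in the same way. Thus $e_k\le C\bar e_k$, and induction gives $\bar e_N\le C$.

**Step 4: Choosing a truncation level.** Let $Y=\max_{i,k}\|a_{i,k}\|\mathbf 1_{\mathcal A_k}$, so that $\mathbb EY^2\le C$. For $L\in[2\bar Kr,M]$, the event $\{\tau_L<\rho\}$ implies $2Y>L$. Since $\int_0^\infty L\,\mathbb P(2Y>L)\,dL=2\mathbb EY^2$, some $L$ in this interval satisfies
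$$L^2\,\mathbb P(\tau_L<\rho)\le\frac{C}{\log\big(M/(2\bar Kr)\big)}.$$

On $\{\tau_L\ge\rho\}$, the plays of $(\pi_1^L,\pi_2)$ and $(\pi_1,\pi_2^L)$ agree until $\rho$. On $\{\tau_L<\rho\}$, (7) gives $\Psi^+\le CL^2$ in the first play and $\Psi^-\ge-CL^2$ in the second. By (13),
$$\overline V-\underline V-2\varepsilon\le CL^2\,\mathbb P(\tau_L<\rho)+2C_0\,\mathbb P(\rho<N,\ \rho\le\tau_L).$$
If $\rho=k<N$ and $k\le\tau_L$, then $\mathcal A_{k-1}$ holds and $|x_k|>r$. By Step 3, the last probability is at most $C/r^2$.

Letting $M\to\infty$, then $r\to\infty$ and $\varepsilon\to0$, gives $\overline V\le\underline V$. ∎

## Appendix II: Proofs of Proposition 2 and Theorem 1

In this appendix $C$ depends only on the game data.

### A. Proof of Proposition 2

**Step 1: The long-block limit.** Over $NN'$ slots, let $\mathrm P_1$ repeatedly execute an $\varepsilon$-optimal mixture of length $N$, and let $\mathrm P_2$ do the same with length $N'$. By Lemma 1, letting $\varepsilon\to0$,
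$$\frac{V_{N'}(\theta)-\bar\lambda}{N'}\le\frac{V_N(\theta)+\bar\lambda}{N}.$$
Hence $f(\theta)=\inf_N(V_N(\theta)+\bar\lambda)/N$ satisfies
$$|V_N(\theta)-Nf(\theta)|\le\bar\lambda\quad\text{for all }N.\tag{14}$$
In particular $|f|\le\bar\lambda$. Since $|g_{2,k}-g_{1,k}|\le\bar\lambda$, the functions $Z_\theta/N$ (when finite), $V_N(\theta)/N$ and $f(\theta)$ are $\bar\lambda$-Lipschitz in $\theta$.

**Step 2: Choosing the intermediate prices.** Fix $N$, and let $\hat V(\theta)=(1-\theta)V_N(0)+\theta V_N(1)$. Let $\theta_N'$ be the smallest positive multiple of $1/N$ with $V_N(\theta_N')\ge\hat V(\theta_N')$. It exists because equality holds at 1. Put $\theta_N=\theta_N'-1/N$. Then $V_N(\theta_N)\le\hat V(\theta_N)$.

Choose $\pi_1$ to be $(1/N)$-optimal for $\theta_N$, and $\pi_2$ to be $(1/N)$-optimal for $\theta_N'$. The affine function $\theta\mapsto Z_\theta(\pi_1,\pi_2)-\hat V(\theta)$ is at most $1/N$ at $\theta_N$ and at least $-1/N$ at $\theta_N'$. Its slope is therefore at least $-2$, which gives
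$$Z_0(\pi_1,\pi_2)\le V_N(0)+3,\qquad Z_1(\pi_1,\pi_2)\ge V_N(1)-3 .$$
By the Lipschitz bounds, both mixtures are $(1+2\bar\lambda)$-optimal for $\theta_N$.

The triples $\big(\theta_N,\ Z_0(\pi_1,\pi_2)/N,\ Z_1(\pi_1,\pi_2)/N\big)$ are thus bounded. Let $(\theta^*,v_1,v_2)$ be a subsequential limit. Then
$$v_1\le f(0),\qquad v_2\ge f(1),\qquad v^*=f(\theta^*).$$
Let $\hat\pi_1$ be 1-optimal for $\theta=1$, and let $\hat\pi_2$ be 1-optimal for $\theta=0$. For large $N$ in the subsequence, Lemma 1 and (14) give (a), (b) and the payoff estimates in (c).

**Step 3: The offset bound in (c).** Work in the block game with $\theta=\theta_N$, and write $f=f(\theta_N)$. Let $\Xi_k=\mathbb E\sum_{l<k}g_l^\theta-kf$ under $(\pi_1,\pi_2)$.

Suppose one player follows its mixture before slot $k$, changes its action in slot $k$, and then executes a 1-optimal mixture for the remaining slots. Call the resulting payoff in slot $k$ by $g'$ if the deviator is $\mathrm P_1$, and by $g''$ if it is $\mathrm P_2$. The opponent's guarantee, Lemma 1 and (14) give
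$$\Xi_k+\mathbb Eg'\ge-C,\qquad\Xi_k+\mathbb Eg''\le C.\tag{15}$$

First let the deviator be safe in slot $k$. Let $a_i'$ be the offset that player $i$ then uses against its deviating opponent. By (7) and (15),
$$-C+\alpha\mathbb E\|a_2'\|^2\le\Xi_k\le C-\alpha\mathbb E\|a_1'\|^2 .$$
Hence $|\Xi_k|\le C$ and $\mathbb E\|a_i'\|^2\le C$. For $k=0$ there are no scheduling decisions, so $a_i'=a_{i,0}$ and we are done.

For $k\ge1$, let $\mathrm P_2$ keep its bit but apply the input it would use if $\gamma_{1,k}$ were 1. Its offset is then $a_2'$, while $a_{1,k}$ is unchanged. Now (7) and (15) give
$$\alpha\mathbb E\|a_{1,k}\|^2\le C+\beta\mathbb E\|a_2'\|^2\le C .$$
The bound for $a_{2,k}$ is symmetric. ∎

### B. Proof of Theorem 1

The policies of Section IV-C satisfy statement 3 and the growth condition. By construction, $\eta_b\to0$, and $N_b=O(T_b^{1/4})$. A player following $\mu_i^*$ has squared offsets $O(T_b^{1/4})$ in block $b$.

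Each increment of $X$ in block $b$ has size at most $CN_b$, and $X$ changes only in regular blocks. So on every play
$$X_b\le T_b^{3/4}+O(T_b^{1/4}).\tag{16}$$

**Deviations.** Let $\mathrm P_2$ use $\mu_2^*$. In regular blocks write $S^0=S^{\theta^*}-\theta^*(S^1-S^0)$. Then
$$\sum_{b<B}S_b^0=\sum_{\text{defensive}}S_b^0+\sum_{\text{regular}}\Big[S_b^{\theta^*}-\theta^*N_b(v_2-v_1+2\eta_b)\Big]-\theta^*X_B .$$
The type of a block is known at its start, and $v^*-\theta^*(v_2-v_1)=v_1$. By (a), (b) and (16),
$$\mathbb E\sum_{b<B}S_b^0\ge T_Bv_1-3\sum_{b<B}N_b\eta_b-O(T_B^{3/4})=T_Bv_1-o(T_B).$$
By (7), an unfinished block contributes at least $-O(T_B^{1/2})$. Hence $\bar J_1(\mu_1,\mu_2^*)\ge v_1$.

For deviations of $\mathrm P_2$, use $S^1=S^{\theta^*}+(1-\theta^*)(S^1-S^0)$ and $v^*+(1-\theta^*)(v_2-v_1)=v_2$. The same upper bound (16) gives $\bar J_2(\mu_1^*,\mu_2)\le v_2$.

**Equilibrium play.** By (c), $X_b$ is a supermartingale. Its martingale part has variance at most $C\sum_{b'<b}N_{b'}^2=O(T_b^{5/4})$. Chebyshev's inequality gives
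$$\mathbb P(\text{block }b\text{ is defensive})=O(T_b^{-1/4}).$$
In a defensive block, (b) and $|S^1-S^0|\le N_b\bar\lambda$ bound both conditional expected payoffs by $CN_b$ in absolute value. An unfinished block contributes $O(T_b^{1/2})$. Together with (c), this shows that the averages converge to $v_1$ and $v_2$.

Finally, for a slot $k$ in block $b$,
$$\mathbb E\|a_{i,k}\|^2\le C_1+O(T_b^{-1/4})\,O(T_b^{1/4})=O(1).$$
The matrix $F$ has spectral radius below one, so (5) gives $\sup_k\mathbb E|x_k|^2<\infty$. The bound on $u_{i,k}=a_{i,k}+\mathcal K_ix_k$ follows. ∎

## Appendix III: Proof of Theorem 2

Put $\sigma=\delta^{1/4}$ and $\nu=\delta^{n/2+5/4}$. Constants here do not depend on $\delta$, on $k$ or on the policies.

Let $\varphi$ be the density of $\mathcal N(0,\Sigma)$. Define $\mathcal D_i=\{e:\|e\|_{\Pi_i}^2<\lambda_{ii}\}$ and $p_i=\varphi(0)\operatorname{vol}\mathcal D_i$. Direct integration gives
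$$\varphi(0)\int(\lambda-\|e\|_\Pi^2)_+\,de=\kappa(\Pi)\lambda^{1+n/2},\qquad\lambda_{ii}p_i=\big(1+\tfrac n2\big)\Delta_i .\tag{17}$$
Set
$$\begin{aligned}
Y_1&=\lambda_{11}-\Delta_1+\lambda_{12}(1-p_2)-\tfrac n2\Delta_2,\\
Y_2&=-\lambda_{22}+\Delta_2-\lambda_{21}(1-p_1)+\tfrac n2\Delta_1 .
\end{aligned}$$

Let $\mathrm P_1$ use (9) against any policy, and put $E_k=\mathbb E\|a_{2,k}\|_{H_2}^2$. Fix $k\ge1$. Let $\mathcal G$ be generated by the history up to time $(k-1)h$, the inputs chosen at that time, the earlier vectors $\xi_{1,l}$, and $\omega_2$. Then $\mathcal G$, the noise in slot $k-1$, and $\xi_{1,k}$ are independent.

**Step 1: The terms of $\mathrm P_1$.** By (5), $x_k-z_{1,k}=w_{k-1}-\xi_{1,k}+d$, where $d$ is $\mathcal G$-measurable and $|d|^2\le C(\delta+\|a_{2,k-1}\|^2)$.

We have $0\le\varphi(0)-\varphi(e)\le C|e|^2$. So on $\mathcal D_1$, the conditional density of $x_k-z_{1,k}$ lies between $\varphi(0)-C(\sigma^2+\|a_{2,k-1}\|^2)$ and $\varphi(0)$. Therefore
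$$\begin{aligned}
0\le p_1-\mathbb P(\gamma_{1,k}=0)&\le C\delta^{n/2}(\sigma^2+E_{k-1}),\\
\big|\mathbb E\|a_{1,k}\|_{H_1}^2-\tfrac n2\Delta_1\big|&\le C\delta^{1+n/2}(\sigma^2+E_{k-1}).
\end{aligned}\tag{18}$$

**Step 2: The cross term.** Condition also on the path up to $kh$ and on $\gamma_{1,k}=0$. This fixes $a_{2,k}$, while $a_{1,k}=\mathcal K_1e$ with $e=z_{1,k}-x_k$.

The conditional density of $e$ is supported on the symmetric set $\mathcal D_1$, where its logarithm is $(1/\sigma)$-Lipschitz. Its values at $e$ and $-e$ thus have ratio $1+O(\sqrt\delta/\sigma)$. Hence the conditional mean of $e$ is $O(\delta/\sigma)$.

When $\gamma_{1,k}=1$ we have $a_{1,k}=0$. The Cauchy–Schwarz and Young inequalities now give
$$\big|2\mathbb E\langle a_{1,k},H_{12}a_{2,k}\rangle\big|\le C\frac\delta\sigma\sqrt{p_1E_k}\le\sigma E_k+C\nu .\tag{19}$$

**Step 3: The opponent's gain from silence.** When $\gamma_{2,k}=0$, controller 2 applies one of two $\mathcal G$-measurable inputs $u^0,u^1$, according to the value of $\gamma_{1,k}$. Project $u^j$ onto the range of $\mathcal K_2$ in the $H_2$ inner product. This gives a point $x^j$ with
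$$\|u^j-\mathcal K_2x\|_{H_2}^2\ge\|x-x^j\|_{\Pi_2}^2\quad\text{for all }x.$$
Put $\phi_j(x)=\big(\lambda_{22}-(1-2\sigma)\|x-x^j\|_{\Pi_2}^2\big)_+$. Then
$$\lambda_{22}(1-\gamma_{2,k})-(1-2\sigma)\|a_{2,k}\|_{H_2}^2\le\phi_1(x_k)+\mathbf 1_{\gamma_{1,k}=0}\,\phi_0(x_k).$$

The conditional density of $x_k$ is at most $\varphi(0)$. By (17), $\mathbb E\phi_j(x_k)\le(1-2\sigma)^{-n/2}\Delta_2$. Given $\mathcal G$ and the path, the probability that $\gamma_{1,k}=0$ is at most $C\delta^{n/2}\sigma^{-n}\le C\sigma$. Hence
$$\lambda_{22}\mathbb P(\gamma_{2,k}=0)-(1-2\sigma)E_k\le\Delta_2+C\nu .\tag{20}$$

**Statements 1 and 2.** Substituting (18)–(20) into (4) gives
$$\mathbb Eg_{2,k}\le Y_2+C\nu+C\delta^{1+n/2}E_{k-1}-\sigma E_k .$$
For small $\delta$, the last two terms are at most $\sigma(E_{k-1}-E_k)$, which telescopes. So $\bar J_2\le Y_2+C\nu$ for every policy of $\mathrm P_2$. By symmetry, if $\mathrm P_2$ uses (9), then $\bar J_1\ge Y_1-C\nu$ for every policy of $\mathrm P_1$.

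If both players use (9), both mean squared offsets are $O(\delta^{1+n/2})$. Then (17), (19), and (18) for each player give $\bar J_i=Y_i+O(\nu)$. This proves statement 1.

In the zero-sum case, (17) gives $Y_1=Y_2=\lambda_{11}-\lambda_{22}-\Delta_1+\Delta_2$. The value exists by Theorem 1, and the two guarantees yield (10).

**Statement 3.** Suppose the scheduler of $\mathrm P_2$ is of the stated kind, and let $\mathrm P_1$ use (9). Then $\gamma_{2,k}$ is $\mathcal G$-measurable. On $\{\gamma_{2,k}=0\}$, Step 3 gives
$$\mathbb E\big[\|a_{2,k}\|_{H_2}^2\mid\mathcal G\big]\ge(1-C\sigma)\,\mathbb E\big[\|x_k-x^1\|_{\Pi_2}^2\mid\mathcal G\big]\ge(1-C\sigma)\operatorname{tr}(\Pi_2\Sigma).$$
For small $\delta$, (20) therefore holds with right side zero. Repeating the summation gives $\bar J_2\le v-\Delta_2+C\nu<v$.

An equilibrium policy in a zero-sum game must guarantee the value, so this policy belongs to no equilibrium. The argument for $\mathrm P_1$ is symmetric.

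**Statement 4.** Suppose controller 1 is deterministic, and let $\mathrm P_2$ transmit in every slot. Controller 2 then knows every $x_l$ and $\gamma_l$ with $l\le k$, so it can compute $a_{1,k}$. Let it use the offset $H_2^{-1}H_{12}^*a_{1,k}$ when $\|a_{1,k}\|\le1$, and offset zero otherwise.

With $H_1^+=H_1+H_{12}H_2^{-1}H_{12}^*$, this gives $q\ge\min(\|a_{1,k}\|_{H_1^+}^2,\alpha)$. For $\lambda_{11}\le\alpha$ it follows that
$$g_{1,k}\ge\lambda_{11}-\lambda_{22}-\mathbf 1_{\gamma_{1,k}=0}\big(\lambda_{11}-\|a_{1,k}\|_{H_1^+}^2\big)_+ .$$

Since $\gamma_{2,k}=1$, the input that controller 1 applies on silence is determined at time $(k-1)h$. The projection and density bounds of Step 3, now with $H_1^+$, give
$$\bar J_1\ge\lambda_{11}-\lambda_{22}-\kappa(\Pi_1^+)\lambda_{11}^{1+n/2}.$$
By (10) and (11), this exceeds $v$ for small $\delta$. The policy of $\mathrm P_1$ thus fails to guarantee the value, and it belongs to no equilibrium. ∎
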